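# Sharp Noise Thresholds for Capturing Ridge Functions from Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=g(a\cdot x)$ on $[0,1]^N$, where $g\in C^s[0,1]$ and the probability vector $a$ are unknown. For $s>1$, Cohen, Daubechies, DeVore, Kerkyacharian and Picard recover $f$ from $\mathcal O(L)$ point queries with error of order $L^{-s}$, plus a compressibility term that vanishes for $L\ge N$. They leave open how much noise in the values this estimate can tolerate. We settle the question for deterministic algorithms, with constants uniform in the dimension and in the compressibility bound. For $s>1$ the admissible noise is $L^{-s^2/(s-1)}$ times any fixed power of $\log L$, and no more. For $s=1$ the estimate still holds, but exactly when the noise is at most $\exp(-L^b)$ for some $b>0$. For $s<1$ it fails even with exact values. The obstruction is a monotone staircase profile. We also locate a second threshold: for small accuracy $\varepsilon$ and noise $\tau\le c\varepsilon$, the logarithm of the minimal number of queries has the order $\log(N/\varepsilon)+N\tau^2/\varepsilon^2$.

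## 1 Introduction

This paper concerns the recovery of a ridge function $f(x)=g(a\cdot x)$ on $\Omega:=[0,1]^N$, $N\ge2$, from inexact point values. Inexactness may come from the computation that produces the values, or from a target that is only close to a ridge function. In neither case can it be removed by averaging. We therefore suppose that a query at $x$ returns $F(x)$, where all we know about $F$ is that $|F-f|\le\tau$ on $\Omega$.

We work with the model of Cohen, Daubechies, DeVore, Kerkyacharian and Picard [4]. Let $\mathcal A$ be the simplex of vectors $a\in\mathbb R^N$ with $a_i\ge0$ and $\sum a_i=1$. For $k<s\le k+1$, $k$ an integer, put
$$\|g\|_{C^s}:=|g^{(k)}|_{\mathrm{Lip}(s-k)}+\sum_{j=0}^k\|g^{(j)}\|_{C[0,1]}.$$
The class $\mathcal R_s$ consists of all $g(a\cdot x)$ with $a\in\mathcal A$ and $\|g\|_{C^s}\le1$. For $0<q<1$, the subclass $\mathcal R_s(q,M)$ requires in addition that the $j$-th largest entry of $a$ be at most $Mj^{-1/q}$ for every $j$. It is proved in [4] that for $s>1$, $\mathcal O(L)$ adaptive queries give
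$$\|f-\hat f\|_{L_\infty(\Omega)}\le C\big(L^{-s}+M\beta(N,L)^{1/q-1}\big),\qquad f\in\mathcal R_s(q,M),\tag{1.1}$$
where $\beta(N,L):=(1+\log(N/L))/L$ for $L<N$, and $\beta(N,L):=0$ for $L\ge N$.

Theorem 4.1 of [4] shows that (1.1) survives noise of order $L^{-r}$ for a rather large $r$; for $s=2$ it requires $r=10$. Its authors point to $L^{-s}$ as the level one would like to reach, and leave open whether other algorithms tolerate more noise. They also ask about the restriction $s>1$.

We shall prove that (1.1) can be achieved with $\mathcal O(L)$ queries, uniformly in $N$ and $M$, if and only if for large $L$
$$\begin{aligned}&\tau\le L^{-s^2/(s-1)}(\log L)^b&&\text{for some } b>0,&&\text{when } s>1,\\ &\tau\le\exp(-L^b)&&\text{for some } b>0,&&\text{when } s=1.\end{aligned}\tag{1.2}$$
For $s<1$ it cannot be achieved even with $\tau=0$. Thus the correct exponent for $s=2$ is $4$, and the loss of stability as $s$ decreases to $1$ is inherent in the problem. The necessity of (1.2) is obtained from $N=L$ and unrestricted $a\in\mathcal A$.

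Throughout, algorithms are deterministic and adaptive, they know $s$ and $\tau$, and only queries are counted. Let $n(\varepsilon,\tau)$ be the least number of queries that guarantees uniform error $\varepsilon$ on $\mathcal R_s$. For $s\ge1$, $\tau>0$ and $D\ge1$, define
$$W:=\max\Big\{2,\frac{\tau^{1-1/s}}{\varepsilon}\Big\},\qquad \Lambda(D):=1+\frac{\log W}{\log\big(2+\log D/\log W\big)}.\tag{1.3}$$
Behind (1.2) is the equivalence
$$n(\varepsilon,\tau)\asymp\varepsilon^{-1/s}+N\Lambda(1/\tau).\tag{1.4}$$
We prove it for $s\ge1$, any fixed $0<\gamma\le1$ and small $\varepsilon$, under either of the conditions
$$\text{(a) }\ \tau\le(\varepsilon/N)^{1+\gamma},\qquad\text{(b) }\ \tau\le\varepsilon^{1+\gamma}/\sqrt N\ \text{ and }\ N^{s-1+\gamma}\le1/\varepsilon.\tag{1.5}$$
For every $s>0$, small $\varepsilon$ and all $\tau\le c\varepsilon$, we also prove
$$\log n(\varepsilon,\tau)\asymp\log(N/\varepsilon)+N\tau^2/\varepsilon^2.\tag{1.6}$$
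For instance, if $s>1$, $N=L$, $\varepsilon=L^{-s}$ and $\tau=L^{-r}$, then as $L\to\infty$
$$\begin{aligned}n&\asymp L&&\text{for } r\ge s^2/(s-1),\\ n&\asymp L\log L&&\text{for } s+\tfrac12<r<s^2/(s-1),\\ \log n&\asymp L^{1-2(r-s)}&&\text{for } s<r<s+\tfrac12.\end{aligned}$$
At the hoped-for level $\tau\asymp\varepsilon$, the number of queries is exponential in $N$.

Later work has mostly changed the model. Ridge functions on the ball are studied in [7, 12], and directions of unknown sign on the cube in [6, 9]. Kolleck and Vybíral [9] treat Gaussian noise under the assumption $g'(0)>0$. Zaitseva, Malykhin and Ryutin [14] treat very small bounded noise for analytic profiles on the ball. For linear problems, the amplification of bounded errors by $\sqrt N$ is well known [5, 10], and the lower bound in (1.6) is a standard argument of that kind. To our knowledge, (1.2), (1.4) and the upper bound in (1.6) for arbitrary profiles are new.

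After some preliminaries in §2, we prove the lower bounds in §3. In §4 we show how to measure $a\cdot y$ through an unknown, nonmonotone profile. This gives (1.2) and (1.4) in §5. Large noise is the subject of §6, and §7 contains some remarks.

## 2 Preliminaries from approximation and convexity

Positive constants $c,C$ may depend on $s$, and on $\gamma$ and $q$ where these occur. "Small $\varepsilon$" means that $\varepsilon$ is below such a constant. We write $\mathbf 1:=(1,\dots,1)$ and $G(t):=F(t\mathbf 1)$, so that $|G-g|\le\tau$. Note that $g$ is $1$-Lipschitz when $s\ge1$.

**Property P1.** Divide an interval $I\subset[0,1]$ of length $\ell$ into $n$ equal pieces. On each, interpolate $G$ at $\lceil s\rceil+1$ equally spaced points, endpoints included, by a polynomial of degree at most $\lceil s\rceil$. By Taylor's formula, the resulting continuous function $p$ satisfies
$$\|g-p\|_{C(I)}\le C\big((\ell/n)^s+\tau\big).$$

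**Property P2.** Let $a$ be uniformly distributed on a convex body on which $a\cdot x$ is not constant. Then there is an interval $I$ of positive length such that $\mathbb P(a\cdot x\in I')\ge|I'|/(9|I|)$ for every subinterval $I'\subset I$.

Indeed, the density $\varphi$ of $a\cdot x$ is log-concave by Brunn's theorem. If $\Phi$ is its distribution function, then $\varphi\circ\Phi^{-1}$ has the nonincreasing derivative $(\log\varphi)'\circ\Phi^{-1}$ and is concave. On $I:=\Phi^{-1}([1/3,2/3])$ we therefore have $\varphi\ge\frac13\sup\varphi\ge1/(9|I|)$.

**Property P3.** For a convex body $V$ of dimension $d$, we have $\mathrm{vol}(V-V)\le4^d\,\mathrm{vol}(V)$ [13]. A half-space that misses the centroid of $V$ contains at most the fraction $1-1/e$ of its volume [8].

**Property P4** (Barvinok [1, Lemma 3.1], based on [3]). Every compact $X\subset\mathbb R^N$ has a subset $Y$ of at most $4N$ points such that
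$$\max_{x\in X}|d\cdot x|\le3\sqrt N\max_{y\in Y}|d\cdot y|,\qquad d\in\mathbb R^N.$$

For a cube cut by one inequality, more points give a better factor.

**Lemma 2.1.** *Let $P:=\{x\in[0,1]^n:p\cdot x\le1\}$ with all $p_i\ge0$, and let $1\le m\le n$. There is a set $Y\subset P$ of at most $Cn^4e^m$ points such that*
$$\max_{x\in P}|d\cdot x|\le32\sqrt{n/m}\,\max_{y\in Y}|d\cdot y|,\qquad d\in\mathbb R^n.$$

**Proof:** After rescaling the coordinates with $p_i>1$, we may assume that all $p_i\le1$. Put $\theta:=\sqrt{m/n}$, $\pi_i:=\min\{1,1/(np_i)\}$ and $\|d\|:=\max_P|d\cdot x|$. Fix $d$ and $x\in P$ with $\|d\|=|d\cdot x|=1$.

Let $\nu_0,\nu_1$ be the product measures on $\{0,1\}^n$ with means $\pi/4$ and $(\pi+\theta x)/4$. Since $\sum x_i^2/\pi_i\le\sum x_i(1+np_i)\le2n$,
$$\int\Big(\frac{d\nu_1}{d\nu_0}\Big)^2d\nu_0\le\prod_i\Big(1+\frac{\theta^2x_i^2}{3\pi_i}\Big)\le e^m.\tag{2.1}$$
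Under one of these two measures, $\mathbb E|d\cdot z|\ge\theta/8$. Under either, $p\cdot z$ has mean and variance at most $1/2$, so $\mathbb E\max\{1,p\cdot z\}^2\le2$.

By the Cauchy–Schwarz inequality, the point $y:=z/\max\{1,p\cdot z\}\in P$ then satisfies $\mathbb E|d\cdot y|^2\ge\theta^2/128$. Because $|d\cdot y|\le1$, the event $|d\cdot y|\ge\theta/16$ has probability at least $\theta^2/256$ under the measure chosen. By (2.1) and Cauchy–Schwarz, its $\nu_0$-probability is at least $cn^{-2}e^{-m}$.

The measure $\nu_0$ does not depend on $d$. The unit sphere of $\|\cdot\|$ has a $\theta/32$-net with at most $(65\sqrt n)^n$ points. With positive probability, $Cn^4e^m$ independent draws of $y$ realize the above event for every point of the net. These draws form $Y$. □

Finally, let $\mathcal D_0:=\{\{1,\dots,N\}\}$. Obtain $\mathcal D_{j+1}$ by splitting each set of $\mathcal D_j$ into two parts, possibly empty, whose sizes differ by at most one. The $2^j$ sets of $\mathcal D_j$ have at most $\lceil N2^{-j}\rceil$ elements each.

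## 3 Lower bounds from a staircase

We construct a profile that is nearly flat on a fixed proportion of every interval. Whatever is known about $a$, the next value of $a\cdot x$ may then fall on a flat piece and reveal little.

Let $0<h\le1$, $0<\delta\le1/3$ and $0<\tau\le\varepsilon$. Start with the interval of length $h$ centered at $1/2$. Remove its middle part of relative length $\delta$, and repeat this on the two remaining intervals. At level $j$ there are $2^j$ intervals of length $\ell_j:=h(1-\delta)^j2^{-j}$. Stop at level $m:=\lceil\log_2(3\varepsilon/\tau)\rceil$.

Let $g(0)=0$. On each interval of level $m$, let $g$ rise by $3\varepsilon2^{-m}\le\tau$ along a rescaled copy of a fixed monotone $C^\infty$ step. Elsewhere $g$ is locally constant. For $\tau=0$ we take $m=\infty$ and let $g$ be the corresponding Cantor function of height $3\varepsilon$.

**Lemma 3.1.** *An algorithm that recovers all functions $g(a\cdot x)$, $a\in\mathcal A$, with this known profile to accuracy $\varepsilon$ under noise $\tau$ needs at least*
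$$(N-1)\,\frac{\log(1/(8h))}{\log(108/\delta)}$$
*queries.*

**Proof:** We first show that every interval $I$ contains an interval $I'$, with $|I'|\ge\delta|I|/12$, on which $g$ oscillates by at most $2\tau$.

If $|I|<4\ell_m$, any subinterval of length $|I|/4$ meets at most two intervals of level $m$ and will do. Otherwise let $j\le m$ be the first level with $\ell_j\le|I|/4$. If the middle half of $I$ meets no interval of level $j$, then $g$ is constant there. If it meets one, that interval lies in $I$. For $j=0$, the function $g$ is then constant on a part of $I$ of length at least $3|I|/8$. For $j\ge1$ we have $\ell_j\ge\ell_{j-1}/3>|I|/12$, and we take the removed middle part if $j<m$, or the whole interval if $j=m$.

We may assume that no query is repeated. We answer the queries while maintaining a convex body $V\subset\mathcal A$ of directions consistent with all answers, starting from $V=\mathcal A$. Volumes are $(N-1)$-dimensional.

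If $a\cdot x$ is constant on $V$, we answer exactly. Otherwise we take $I$ from P2 and $I'$ as above. We answer with the midpoint of $g(I')$ and replace $V$ by $\{a\in V:a\cdot x\in I'\}$. After $n$ queries,
$$\mathrm{vol}(V)\ge(\delta/108)^n\,\mathrm{vol}(\mathcal A).\tag{3.1}$$

Suppose that the final $V$ contains $a,a'$ with $\|a-a'\|_{\ell_1}\ge4h$. Put $u:=\mathrm{sign}(a'-a)$ and
$$x:=\Big(\frac12-\frac{(a+a')\cdot u}{8}\Big)\mathbf 1+\frac u4\in\Omega.$$
Then $a\cdot x\le(1-h)/2$ and $a'\cdot x\ge(1+h)/2$. The two ridge functions differ by $3\varepsilon$ at $x$, so the algorithm fails for one of them.

Hence $V$ has $\ell_1$-diameter at most $4h$ and lies in a translate of $2h(\mathcal A-\mathcal A)$. By P3, $\mathrm{vol}(V)\le(8h)^{N-1}\mathrm{vol}(\mathcal A)$. Comparison with (3.1) finishes the proof. □

**Theorem 3.2.** *Let $s>0$, let $\varepsilon$ be small and $0\le\tau\le\varepsilon$. Then*
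$$n(\varepsilon,\tau)\ge c(\varepsilon^{-1/s}+N),\qquad n(\varepsilon,\tau)\ge\tfrac12\exp\Big(\frac{4N\tau^2}{49\varepsilon^2}\Big).\tag{3.2}$$
*Moreover,*
$$n(\varepsilon,\tau)\ge cN\Lambda(1/\tau)\quad\text{if } s\ge1,\ \tau>0,\tag{3.3}$$
$$n(\varepsilon,0)\ge cN\log(1/\varepsilon)\quad\text{if } s<1.\tag{3.4}$$

**Proof:** The bound $c\varepsilon^{-1/s}$ is the univariate bump argument of [4, §6.2]. For the rest of (3.2), take $g(t)=t/2$ and answer as if $a=\mathbf 1/N$. Let $x^1,\dots,x^n$ be the resulting queries.

Suppose that $n\le(N-1)/2$. An extreme point $u$ of $[-1,1]^N\cap\{\mathbf 1,x^1,\dots,x^n\}^\perp$ has at least $N-n-1\ge N/4$ entries equal to $\pm1$. The directions $(\mathbf 1\pm u)/N$ fit the data, and their ridge functions are at distance $\|u\|_{\ell_1}/(2N)\ge1/8$. This is impossible for small $\varepsilon$.

Next let $u$ consist of $\lfloor N/2\rfloor$ pairs $\pm(1,-1)$ with independent random signs, and a zero if $N$ is odd. The directions $(\mathbf 1\pm7\varepsilon u)/N$ give functions at distance at least $7\varepsilon/3$. Both fit the data unless $|u\cdot x^j|>2N\tau/(7\varepsilon)$ for some $j$. By Hoeffding's inequality, each of these $n$ events has probability at most $2\exp(-4N\tau^2/(49\varepsilon^2))$. One of them must always occur, which proves (3.2).

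If $W$ is below a large constant, (3.3) follows from (3.2). Otherwise we use the staircase with
$$h:=W^{-1/3},\qquad\delta:=\min\{1/3,\ \log W/(6m)\}.$$
Since $(1-\delta)^m\ge e^{-2\delta m}\ge W^{-1/3}$ and $2^{-m}\ge\tau/(6\varepsilon)=W\tau^{1/s}/6$, we have $\ell_m\ge W^{1/3}\tau^{1/s}/6$. The derivatives of the individual steps have disjoint supports, so
$$\|g\|_{C^s}\le3\varepsilon+C\tau\ell_m^{-s}\le3\varepsilon+CW^{-s/3}\le1.$$
As $m\le C\log(1/\tau)$, Lemma 3.1 and (3.2) give (3.3).

For $s<1$ and $\tau=0$, fix $\delta\le1/3$ with $((1-\delta)/2)^s\ge1/2$, and let $h:=(36\varepsilon)^{1/s}$. An interval with length $\ell\in[\ell_{j+1},\ell_j)$ meets at most two intervals of level $j$. The oscillation of $g$ on it is at most $6\varepsilon(\ell_j/h)^s\le18\varepsilon(\ell/h)^s=\ell^s/2$. The last bound also holds for $\ell\ge h$. Thus $\|g\|_{C^s}\le1$, and Lemma 3.1 gives (3.4). □

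## 4 An adaptive procedure for measuring $a\cdot y$

In this section $s\ge1$, $0<\gamma\le1$, $\tau>0$ and $\varepsilon$ is small. We fix a resolution $K\ge1$ such that
$$D:=\frac{\varepsilon}{K\tau}\ge\varepsilon^{-\gamma}.\tag{4.1}$$
Sampling on the diagonal and bisecting towards a large slope come from [4]. The additional idea is that an interval on which the slope cannot be increased is one on which $g$ has a usable shape. This principle is familiar from the affine approximation of Lipschitz functions [2]. We need a version that respects the noise, the query budget and the boundary of $\Omega$.

**QSTEP1: Find the steep intervals.** By P1, $C\varepsilon^{-1/s}$ queries give a continuous $\hat g$ with $\|g-\hat g\|_{C[0,1]}\le\varepsilon$. For $J=[u,v]\subset[0,1]$, put
$$h_J:=v-u,\qquad w_J:=\min\{v,1-u\}\ge h_J.$$
Call $J$ *steep* if $|\hat g(v)-\hat g(u)|\ge6\varepsilon$. In that case $h_J\ge4\varepsilon$. If no interval is steep, the constant $\hat g(0)$ approximates $f$ within $7\varepsilon$ and we stop.

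Otherwise, for each dyadic range $[2^{-j-1},2^{-j}]$ that contains the length of a steep interval, select such an interval with $w_J$ maximal. Denote this family by $\mathcal J$ and define
$$\omega(t):=\min_{J\in\mathcal J}h_J(1+t/w_J),\quad t\ge0,\qquad h_*:=\omega(0)\ge4\varepsilon.$$
The function $\omega$ is nondecreasing and $1$-Lipschitz, and
$$h_*\le\omega(w_J)\le4h_J\quad\text{for every steep } J.\tag{4.2}$$
The next lemma shows that $\omega$ describes an accuracy which suffices for the direction.

**Lemma 4.1.** *If $a',\hat a\in\mathcal A$ satisfy $|(a'-\hat a)\cdot x|\le\omega(a'\cdot x)/8$ on $\Omega$, then $|g(a'\cdot x)-\hat g(\hat a\cdot x)|\le7\varepsilon$ on $\Omega$.*

**Proof:** Otherwise the interval $J$ with endpoints $a'\cdot x$ and $\hat a\cdot x$ is steep for some $x$. Either $a'\cdot x\le w_J$ or $a'\cdot(\mathbf 1-x)\le w_J$. The hypothesis at $x$ or at $\mathbf 1-x$ gives $h_J\le\omega(w_J)/8$, contrary to (4.2). □

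The next two steps are carried out for each $J\in\mathcal J$. Write $h=h_J$ and $w=w_J$. For an interval $I=[u,v]$ of length $\ell$, we call $H:=|G(v)-G(u)|$ its *rise* and $S:=H/\ell$ its *slope*. To *bisect* means to query the midpoint and keep the half with the larger rise. This never decreases the slope.

**QSTEP2: Move away from the endpoints.** The interval $J\cap[\varepsilon,1-\varepsilon]$ has rise at least $4\varepsilon-2\varepsilon-2\tau\ge\varepsilon$. Cut it at the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$, into $P\le C\log(1/\varepsilon)$ pieces, and query their endpoints. Some piece $J'$ has rise at least $\frac\varepsilon2(1/P+|J'|/h)$, because these numbers sum to at most $\varepsilon$.

The distance $\rho$ from $J'$ to $\{0,1\}$ is at least $\max\{|J'|,w-h\}$, so $|J'|/\rho\le2h/w$. Bisect $J'$ exactly $\lceil\log_2(48K)\rceil$ times. The resulting interval $I_0$ has rise and slope
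$$H_0\ge\frac{\tau D}{192P},\qquad S_0\ge\frac{\varepsilon}{2h},\tag{4.3}$$
and the length $\ell$ of any subinterval of $I_0$ satisfies
$$\ell\le\frac{h}{48K},\qquad\ell\le\frac{\rho h}{24Kw}.\tag{4.4}$$

**QSTEP3: Increase the slope.** With a constant $0<c_1\le1$ to be fixed below in terms of $s$, set
$$\kappa:=c_1h^{\gamma/4},\qquad S_1:=\tau^{1-1/s}/\kappa,\qquad W_1:=2W/c_1,$$
$$\lambda:=\min\Big\{\frac{\log D}{4\log W_1},\ h^{-1/(4s)}\Big\},\qquad\alpha:=\frac{\lambda}{1+\lambda},\qquad\delta:=\frac{1-\alpha}{100}.$$
Since $W\le1/\varepsilon$, we have $\lambda\ge\gamma/8$ for small $\varepsilon$. By (4.3),
$$S_1/S_0\le W_1h^{1/2}.\tag{4.5}$$

Start from $I=I_0$. If the current interval $I=[u,v]$ has slope $S\ge S_1$, stop and call it *smooth*. Otherwise use P1 to find $p$ with $\|g-p\|_{C(I)}\le\delta H$. Check whether, for all $0\le\theta\le1$,
$$\begin{aligned}|p(u+\theta\ell)-G(u)|&\le(\theta^\alpha+3\delta)H,\\ |p(u+\theta\ell)-G(v)|&\le((1-\theta)^\alpha+3\delta)H.\end{aligned}\tag{4.6}$$
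If so, stop and call $I$ *regular*. If the first inequality fails at $\theta$, replace $I$ by $[u,u+\theta\ell]$, query the new endpoint and repeat. If only the second fails, do the same with $[u+\theta\ell,v]$.

**Lemma 4.2.** *QSTEP3 can be carried out, and it ends with an interval of rise $H\ge\tau D^{1/2}$. The three steps, for all $J\in\mathcal J$ together, use at most $C(\varepsilon^{-1/s}+\log^2K)$ queries.*

**Proof:** Suppose that $\tau\le\delta H$ and that $I$ is replaced by an interval of length $\theta\ell$. The new rise is at least $(\theta^\alpha+\delta)H$. Hence both $S$ and $H/\ell^\alpha=H^{1-\alpha}S^\alpha$ grow by a factor of at least $1+\delta$.

As long as $S<S_1$, it follows from (4.5) that
$$H\ge H_0(S_0/S)^\lambda\ge H_0W_1^{-\lambda}\ge H_0D^{-1/4}.$$
Both $P$ and $1/\delta$ are at most $C\log D$. So (4.3) gives $\delta H\ge\tau D^{1/2}$ for small $\varepsilon$. By induction, this justifies the assumption $\tau\le\delta H$ and the use of P1 in every round. It also gives the bound on the final rise.

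A round costs at most $C(1+\ell(\delta H)^{-1/s})\le C(1+(\delta S)^{-1/s})$ queries, since $\ell\le1$ and $s\ge1$. There are at most $C\delta^{-1}\log W_1$ rounds, the slopes grow geometrically, and $\delta^{-1}\le200h^{-1/(4s)}$. The cost of QSTEP3 is therefore at most
$$C\delta^{-1}\log W_1+C\delta^{-2}(h/\varepsilon)^{1/s}\le C\varepsilon^{-1/(4s)}\log(1/\varepsilon)+Ch^{1/(2s)}\varepsilon^{-1/s}.$$
QSTEP2 costs $C\log(K/\varepsilon)$. Summation over the dyadic ranges of $h\in[4\varepsilon,1]$ completes the proof. □

We now come to the main tool. We write $\log_+:=\max\{\log,0\}$.

**Lemma 4.3.** *Assume (4.1). After a preparation with at most $C(\varepsilon^{-1/s}+\log^2K)$ queries, the following is possible. Given any $y\in\Omega$ and a number $U\ge a\cdot y$, we can find an interval of length at most $\omega(a\cdot y)/K$ that contains $a\cdot y$, using at most*
$$C\big(\Lambda(D)+\log_+(KU)\big)\tag{4.7}$$
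*queries.*

**Proof:** Put $t:=a\cdot y$ and fix $J\in\mathcal J$. Suppose we know that $t\in T=[t_0,t_0+\Delta]\subset[0,1]$, where
$$\Delta>\frac{h(1+t_0/w)}{3K}.\tag{4.8}$$
We show how to shrink $T$.

Let $[t_1,t_2]\subset T$ have length at least $\Delta/2$, let $[u,v]\subset I_0$, and put $\mu:=(v-u)/(t_2-t_1)$. From (4.4) and (4.8),
$$\mu\le\tfrac18,\qquad\mu t_1\le2(v-u)(t_0/\Delta+1)\le\rho.$$
If $J'\subset[0,1/2]$, the point $x:=(u-\mu t_1)\mathbf 1+\mu y$ thus belongs to $\Omega$. If $J'\subset[1/2,1]$, the point $x:=(v+\mu t_1)\mathbf 1-\mu y$ does. In both cases, one query evaluates $g$ within $\tau$ at the image of $t$ under a known affine map that sends $[t_1,t_2]$ onto $[u,v]$.

*The smooth case.* As part of the preparation, bisect the final interval of QSTEP3 until $\ell^s\le\kappa H$, that is, until $\ell^{s-1}\le\kappa S$. For $s=1$ this holds at once. For $s>1$ it takes at most $C\log(1/\varepsilon)$ steps.

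If no bisection was needed, then $H\ge\tau D^{1/2}\ge\tau/\kappa$, because $\kappa\ge\varepsilon^{\gamma/2}$. If one was needed, then $(2\ell)^{s-1}>\kappa S_1=\tau^{1-1/s}$, and so $H\ge S_1\ell\ge\tau/(2\kappa)$. In either case $\ell^s+\tau\le3\kappa H$.

By P1 with $n=1$, we obtain a polynomial $p$ with $\|g-p\|_{C(I)}\le C\kappa H$ and $\max_I|p'|\ge H/\ell$. By Markov's inequality for $p'$, there is a subinterval $I'$ of length $c\ell$ on which $|p'|\ge H/(2\ell)$. A noisy value of $g$ at an unknown point of $I'$ therefore locates that point in an interval of length $C\kappa|I'|$.

We fix $c_1$ so that $C\kappa\le h^{\gamma/4}/2$. Mapping $T$ onto $I'$, one query shrinks $T$ by the factor $h^{\gamma/4}/2$.

*The regular case.* Let $Z$ be a noisy value of $g$ at $u+\theta\ell\in I$, and put $\zeta:=(Z-G(u))/(G(v)-G(u))$. By (4.6),
$$1-(1-\theta)^\alpha-5\delta\le\zeta\le\theta^\alpha+5\delta.\tag{4.9}$$
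Since $\theta^\alpha\le\theta+1-\alpha$, this implies $|\zeta-\theta|\le1.05/(1+\lambda)$. If $\lambda\ge5$, mapping $T$ onto $I$ shrinks $T$ by the factor $3/(1+\lambda)$ with one query.

If $\lambda<5$, let $\theta_0:=4^{-1/\alpha}$, which is bounded below in terms of $\gamma$. By (4.9), $\zeta<1/2$ when $\theta\le\theta_0$, and $\zeta>1/2$ when $\theta\ge1-\theta_0$. Divide $T$ into $\lceil2/\theta_0\rceil$ equal cells. For each pair of cells whose convex hull has length at least $\Delta/2$, map that hull onto $I$ and query. The answer proves, for one of the two cells, that it does not contain $t$. The cells that survive all these tests have a convex hull shorter than $\Delta/2$.

Thus in the regular case a bounded number of queries shrinks $T$ by the factor $(2+\lambda)^{-c}$. This case occurs only if $S_0<S_1$, and then (4.5) gives $\log(1/h)\le2\log W_1$. For either value in the definition of $\lambda$, we conclude that
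$$\frac{\log(1/h)}{\log(2+\lambda)}\le C\Lambda(D).$$

Condition (4.8) fails once $\Delta\le h/(3K)$. Hence in both cases, starting from $\Delta\le U$, it fails after a number of queries bounded by (4.7).

We run this procedure twice. The first run starts from $T=[0,\min\{U,1\}]$ and uses a $J$ with $h_J=h_*$. It ends with an interval whose left endpoint $t'$ satisfies $t'\le t\le2t'+h_*$. The second run continues from that interval, with a $J$ attaining the minimum in $\omega(t')$. Its final interval has length at most
$$\frac{h_J(1+t/w_J)}{3K}\le\frac{2\omega(t')+h_*}{3K}\le\frac{\omega(t)}K.\qquad\square$$

## 5 The first threshold

We use Lemma 4.3 in two ways. The first is a dyadic search for the large entries of $a$, as in adaptive compressed sensing [11]. Let $\sigma_k(a)$ be the sum of all but the $k$ largest entries of $a$.

**Theorem 5.1.** *Let $s\ge1$, $0<\gamma\le1$, $1\le k\le N$, let $\varepsilon$ be small and $0<\tau\le(\varepsilon/k)^{1+\gamma}$. There is an algorithm with at most*
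$$C\big(\varepsilon^{-1/s}+k\log(eN/k)\,\Lambda(1/\tau)\big)$$
*queries whose error is at most $15\varepsilon+3\sigma_k(a)$ for every $f\in\mathcal R_s$.*

**Proof:** Take $K:=30k$. Then $D\ge\tau^{-\gamma/2}/30\ge\tau^{-\gamma/3}$. So (4.1) holds with $\gamma/3$, and $\Lambda(D)\le C\Lambda(1/\tau)$.

For a set $B$ of indices, Lemma 4.3 measures $a(B):=\sum_{i\in B}a_i$. The right endpoint $U_B$ of the resulting interval satisfies
$$a(B)\le U_B\le2a(B)+h_*/K.\tag{5.1}$$
Start from $\mathcal D_0$ with $U=1$. At each level, measure both children of every retained set, using the bound $U_B$ of the parent. Retain the $2k$ children with the largest bounds, or all children if there are fewer. Continue to level $\lceil\log_2N\rceil$.

At level $j$ we make $n_j\le\min\{2^j,4k\}$ measurements. By (5.1), the bounds $U$ used for them sum to at most $6$. By concavity, their cost is at most $Cn_j(\Lambda(D)+\log(1+6K/n_j))$. The sum over $j$ is at most $Ck\log(eN/k)\Lambda(D)$.

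Let $B_0$ be the set of discarded indices. When an index $i$ is discarded, $2k$ disjoint sets with bounds $U_B\ge a_i$ are retained. At least $k$ of them avoid the $k$ largest entries, so one has mass at most $\sigma_k(a)/k$. Hence $a_i\le2\sigma_k(a)/k+h_*/K$. Using this for the discarded indices among the $k$ largest, we find
$$a(B_0)\le3\sigma_k(a)+h_*/30.$$

If $B_0$ is nonempty, measure $a(B_0)$ with $U=1$, and let $a'$ be obtained from $a$ by moving all the mass of $B_0$ to its first index. Otherwise put $a':=a$. Then $|(a-a')\cdot x|\le a(B_0)$. By (4.2), intervals of length at most $h_*/30$ are not steep, so
$$|g(a\cdot x)-g(a'\cdot x)|\le3\sigma_k(a)+8\varepsilon.$$

The vector $a'$ is supported on a known set of at most $3k$ indices. Each entry there lies in a known interval of length at most $\omega(a_i')/K$. Choose any $\hat a\in\mathcal A$ supported on this set with entries in these intervals. For every $J\in\mathcal J$ and $x\in\Omega$,
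$$|(a'-\hat a)\cdot x|\le\frac{h_J}{K}\Big(3k+\frac{a'\cdot x}{w_J}\Big)\le\frac{h_J}{10}\Big(1+\frac{a'\cdot x}{w_J}\Big).$$
Lemma 4.1 now gives the error bound for $\hat f(x):=\hat g(\hat a\cdot x)$. □

The second algorithm tolerates more noise by choosing the vectors $y$ from P4.

**Theorem 5.2.** *Let $s\ge1$, $0<\gamma\le1$, let $\varepsilon$ be small and $0<\tau\le\varepsilon^{1+\gamma}/\sqrt N$. Then*
$$n(7\varepsilon,\tau)\le C\big(\varepsilon^{-1/s}+N\log(N/\varepsilon)\big).$$

**Proof:** Put $\theta:=\varepsilon^{\gamma/3}\le1/16$ and $K:=3\sqrt N/\theta$. Then (4.1) holds with $\gamma/3$, and a measurement with $U=1$ costs at most $C\log(N/\varepsilon)$ queries.

Suppose that we know a continuous function $r_j$ with $r_j(x)\ge a\cdot x$ on $\Omega$, starting from $r_0\equiv1$. Apply P4 to $\{x/\omega(r_j(x)):x\in\Omega\}$, and measure $a\cdot y$ at the corresponding points $y\in\Omega$, of which there are at most $4N$. Choose $\hat a_j\in\mathcal A$ consistent with the intervals obtained.

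At these points $|(a-\hat a_j)\cdot y|\le\omega(r_j(y))/K$. Therefore
$$|(a-\hat a_j)\cdot x|\le\theta\,\omega(r_j(x)),\qquad x\in\Omega.\tag{5.2}$$
We may thus take $r_{j+1}(x):=\hat a_j\cdot x+\theta\omega(r_j(x))$.

The excess $e_j(x):=r_j(x)-a\cdot x$ satisfies $0\le e_{j+1}\le2\theta(\omega(a\cdot x)+e_j)$. Hence $e_j\le4\theta\omega(a\cdot x)+(2\theta)^j$. After a number of rounds depending only on $\gamma$, we have $(2\theta)^j\le\varepsilon$ and so $e_j\le\omega(a\cdot x)$. The right side of (5.2) is then at most $\omega(a\cdot x)/8$, and Lemma 4.1 applies. □

**Theorem 5.3.** *Let $s\ge1$, $0<\gamma\le1$, $\tau>0$ and let $\varepsilon$ be small. Under either condition in (1.5), the equivalence (1.4) holds with constants depending only on $s$ and $\gamma$.*

**Proof:** The lower bound is Theorem 3.2. For the upper bound we apply the last two theorems with $\varepsilon/15$ and $\gamma/2$, which changes $\Lambda$ by a bounded factor. Under (a), use Theorem 5.1 with $k=N$.

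Under (b), put
$$\chi:=\frac{(s+\gamma)(s-1)}{s(s-1+\gamma)}<1,$$
and choose $0<\gamma'\le1$ with $(1+\gamma')\chi<1$. If $\tau\le(\varepsilon/N)^{1+\gamma'}$, we are in case (a). Otherwise
$$\tau>\varepsilon^{(1+\gamma')(s+\gamma)/(s-1+\gamma)},\qquad W\ge\varepsilon^{(1+\gamma')\chi-1}.$$
Then $\log(1/\tau)$ and $\log(N/\varepsilon)$ are at most $C\log W$. It follows that $\Lambda(1/\tau)\ge c\log(N/\varepsilon)$, and Theorem 5.2 applies. □

We can now answer the stability question of [4]. Call a sequence $\tau_L\ge0$ *admissible* if there is a constant $C$ such that, for all large $L$ and all $N$ and $M$, some algorithm achieves (1.1) with at most $CL$ queries under noise $\tau_L$.

**Theorem 5.4.** *Let $0<q<1$. For $s\ge1$, a sequence $(\tau_L)$ is admissible if and only if it satisfies (1.2) for all large $L$, with $b$ independent of $L$. The algorithm need not know $q$ or $M$. For $0<s<1$ no sequence is admissible, not even $\tau_L=0$.*

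**Proof:** Here constants may also depend on the sequence. For necessity take $N=L$ and $M=N^{1/q}$. Then $\mathcal R_s(q,M)=\mathcal R_s$ and $\beta(N,L)=0$. Admissibility gives $n(\varepsilon,\tau_L)\le CL$ with $\varepsilon=CL^{-s}$. For $s<1$ this contradicts (3.4).

Let $s\ge1$ and $\tau_L>0$. We must have $\tau_L\le\varepsilon$, since the constant functions $\pm\min\{\tau_L,1\}$ cannot be distinguished. By (3.3), $\Lambda(1/\tau_L)$ is bounded, so
$$W\le\big(2+2\log(1/\tau_L)\big)^C.\tag{5.3}$$
For $s=1$ we have $W=1/\varepsilon$, and (1.2) follows. For $s>1$ we need only consider $\tau_L>L^{-s^2/(s-1)}$. Then (5.3) bounds $W$ by a power of $\log L$, and $\tau_L\le(\varepsilon W)^{s/(s-1)}$ gives (1.2).

For sufficiency we may assume equality in (1.2). Take $\varepsilon:=L^{-s}$. Direct substitution in (1.3) shows that $\Lambda(1/\tau_L)$ is bounded. Moreover $\tau_L\le(\varepsilon/L)^{1+\gamma}$ for some $\gamma>0$ and all large $L$; for $s>1$ this uses $s^2/(s-1)>s+1$.

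If $L\ge N$, apply Theorem 5.1 with $k=N$. If $L<N$ and $\beta(N,L)\le1$, apply it with $k:=\lfloor1/\beta(N,L)\rfloor\le L$. Then $k\log(eN/k)\le2L$ and
$$\sigma_k(a)\le CMk^{1-1/q}\le CM\beta(N,L)^{1/q-1}.$$
If $\beta(N,L)>1$, the output $\hat f=0$ suffices, because $1\le M\sum_jj^{-1/q}$ whenever the class is nonempty. □

## 6 The case of large noise

Let $s>0$ be arbitrary and $0<\tau<1/2$. Put $\eta:=\tau^{1/\min\{s,1\}}$, so that $g$ varies by at most $\tau$ on intervals of length $\eta$. Fix an integer $1\le m\le N$, and let
$$R:=\sqrt{N/m},\qquad j_0:=\lceil\log_2(N/m)\rceil.$$

We first describe a test for a candidate $\hat a\in\mathcal A$. For every nonempty $B\in\mathcal D_j$, $0\le j\le j_0$, and every $w=2^{-i}\in[\eta,1]$, apply Lemma 2.1 with parameter $\min\{m,\#B\}$ to
$$P(B,w):=\{x\in\Omega:\ \mathrm{supp}\,x\subset B,\ \hat a\cdot x\le w\}.$$
The factor in that lemma is at most $CR2^{-j/2}$. Let $Y(\hat a)$ be the union of the resulting sets, together with all zero-one vectors supported on a set of $\mathcal D_{j_0}$. Then $\#Y(\hat a)\le(N/\eta)^Ce^m$.

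For $t,t'\in[0,1]$, define
$$d_g(t,t'):=\sup\big\{|g(\phi(t))-g(\phi(t'))|:\ \phi:[0,1]\to[0,1]\text{ affine}\big\}.$$

**Lemma 6.1.** *If $d_g(a\cdot y,\hat a\cdot y)\le9\tau$ for all $y\in Y(\hat a)$, then $|g(a\cdot x)-g(\hat a\cdot x)|\le CR\tau$ on $\Omega$.*

**Proof:** For $y\in Y(\hat a)$ write $p_y:=\min\{a\cdot y,\hat a\cdot y\}$ and $e_y:=|(a-\hat a)\cdot y|$. Using the maps $\phi(z)=u+\mu(z-p_y)$, we obtain
$$|g(u')-g(u)|\le9\tau\quad\text{if }\ 0<u\le\tfrac12,\quad0\le u'-u\le e_y\min\{\tfrac12,u/p_y\}.\tag{6.1}$$
Here $u/0:=\infty$. We call such a move from $u$ to $u'$ a step.

Put $t:=a\cdot x$ and $\hat t:=\hat a\cdot x$. It suffices to cross, in $CR$ steps, any interval $[u_0,u_1]\subset[\eta,1/2]$ lying between $t$ and $\hat t$. Indeed, $[0,\eta]$ contributes at most $\tau$. The half $[1/2,1]$ is treated by passing to $g(1-\cdot)$ and $\mathbf 1-x$, which leaves $d_g$ unchanged.

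First consider the part where $u\ge\hat t/8$. Take the smallest dyadic $w\ge\max\{\hat t,\eta\}$. Since $x\in P(\{1,\dots,N\},w)$, there is a $y$ with $p_y\le w\le16u$ and $e_y\ge c|t-\hat t|/R$. This part takes $CR$ steps.

Now suppose that $u_0<\hat t/8$, so that $t\le u_0$. Put
$$\lambda:=\hat t/(2u_0)\ge4,\qquad\psi(z):=\hat a\cdot z-\lambda\,a\cdot z,\qquad v_j:=2^{-j-1}\hat t.$$
We have $\psi(x)\ge\hat t/2$. So for each $j\le j_0$, the restriction $x_B$ of $x$ to some $B\in\mathcal D_j$ satisfies $\psi(x_B)\ge v_j$. Scaling $x_B$ down gives a vector $z$ with $\hat a\cdot z=v_j$ and $a\cdot z\le v_j/4$.

If $v_j\ge\eta$, there is consequently a $y\in Y(\hat a)$ with $p_y\le2v_j$ and $e_y\ge cv_j2^{j/2}/R$. By (6.1), the interval $[v_j/2,v_j]$ can be crossed in $CR2^{-j/2}$ steps; note that $R2^{-j/2}\ge2^{-1/2}$. These numbers sum to at most $CR$.

There remains $[u_0,v_{j_0}/2]$, if it is nonempty. Since $\psi$ is linear, some zero-one vector $y$ supported on the set $B$ chosen at level $j_0$ has $\psi(y)\ge v_{j_0}$. For this vector, $p_y=a\cdot y$ and $e_y\ge v_{j_0}+(\lambda-1)p_y$. A step from $u_0$ can therefore have length
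$$\min\{v_{j_0}/2,\ (\lambda-1)u_0\}=v_{j_0}/2,$$
and one step is enough. □

To find a candidate that passes the test, we use the classical center of gravity method.

**Theorem 6.2.** *Let $s>0$. There is a $c>0$ such that (1.6) holds for all $N\ge2$, $0<\varepsilon\le c$ and $0\le\tau\le c\varepsilon$, with constants depending only on $s$.*

**Proof:** The lower bound follows from (3.2). For the upper bound we may increase $\tau$, and so assume that $\tau\ge c\varepsilon/\sqrt N$.

Sampling $G$ with spacing at most $\eta$ gives $\hat g$ with $|\hat g-g|\le2\tau$. For $y\in\Omega$ and $t=a\cdot y$, we have
$$f\big(u(\mathbf 1-y)+vy\big)=g\big((1-t)u+tv\big),\qquad(u,v)\in[0,1]^2.$$
With $C\eta^{-2}$ queries we approximate this function of $(u,v)$ within $2\tau$ by a function $F_y$. Let $T_y$ be the closed convex hull of the set of $t'\in[0,1]$ for which
$$\sup_{u,v}\big|F_y(u,v)-\hat g((1-t')u+t'v)\big|\le5\tau.$$

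This set contains every $t'\in[0,1]$ with $|t'-t|\le\eta$, and each of its points satisfies $d_g(t,t')\le9\tau$. The last inequality extends to all of $T_y$. Indeed, $d_g$ is continuous, and composing $\phi$ with a contraction about $t$ shows that $d_g(t,t'')\le d_g(t,t')$ for $t''$ between $t$ and $t'$.

Start with $V=\mathcal A$. Let $\hat a$ be the centroid of $V$, and compute $T_y$ for all $y\in Y(\hat a)$. If $\hat a\cdot y\notin T_y$ for some $y$, replace $V$ by $\{a'\in V:a'\cdot y\in T_y\}$ and repeat. By P3, the volume is multiplied by at most $1-1/e$. On the other hand, $V$ always contains $(1-\eta)a+\eta\mathcal A$.

So after at most $CN\log(1/\eta)$ rounds, $\hat a\cdot y\in T_y$ for all $y\in Y(\hat a)$. By Lemma 6.1, the function $\hat g(\hat a\cdot x)$ has error at most $C_1\tau\sqrt{N/m}$. Choose $m:=\lceil C_1^2N\tau^2/\varepsilon^2\rceil$, which is at most $N$ if $c\le1/C_1$. The error is at most $\varepsilon$, and the number of queries is at most $(N/\eta)^Ce^m\le(N/\varepsilon)^{C'}e^m$. □

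## 7 Concluding remarks

### 7.1 A fixed compressibility bound

Theorem 5.4 concerns estimates that are uniform in $N$ and $M$, as is Theorem 4.1 of [4]. For a fixed $M$ more noise may be admissible, and we have not determined how much.

The level $L^{-s}$ can still be too large. Apply the random sign argument of Theorem 3.2 to directions with entries $\mu(1\pm u_i)/(2k)$ on $2k$ coordinates and $1-\mu$ on one further coordinate, where $\mu=ck^{1-1/q}$. These satisfy the compressibility bound with $M=1$. Taking $k\asymp(\sqrt{\log L}/\tau)^{2q/(2-q)}$, we find that for $N>2k$ and $\tau\le1$, any algorithm with $\mathcal O(L)$ queries has error at least
$$c\big(\tau/\sqrt{\log L}\big)^{(2-2q)/(2-q)}$$
on $\mathcal R_s(q,1)$. If $\tau=L^{-s}$, $s<1/q-1/2$, and $N\ge L$ is polynomial in $L$, this exceeds the right side of (1.1) by a power of $L$.

### 7.2 Open questions

The lower bounds of §3 hold for all $\tau\le\varepsilon$, and (1.6) determines the order of $\log n(\varepsilon,\tau)$ for all $\tau\le c\varepsilon$. The order of $n(\varepsilon,\tau)$ itself has been determined here only for $s\ge1$ under (1.5). In particular, it remains open at $\tau\asymp\varepsilon/\sqrt N$.

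Our algorithms use the value of $s$, whereas the algorithm of [4] needs only an interval containing it. We do not know whether (1.2) can be reached without this knowledge. The adversary of Lemma 3.1 applies to deterministic algorithms, and the randomized analogue of (1.4) is also open.
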